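\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{One Change at a Time: Minimax Regret of Multi-Play Bandits in Reactive Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-2cm}

\begin{abstract}
A wireless node can spread its traffic over several resources, but it often learns only their average cost, and the network reacts to its choices. We study a $K$-armed bandit in which the player selects up to $m$ arms per slot and observes only their average loss. An adaptive adversary moves the loss vector by at most one unit of $\ell_1$ distance per slot, for instance by changing one arm. With single plays this restriction is known to be of no use: the regret remains $\Theta(\sqrt{KT})$. We prove that with multiple plays the minimax regret is $\widetilde\Theta(\sqrt{KT/m}+K^{2/3}T^{1/3})$. Over long horizons, one average of $m$ arms is therefore worth $m$ separate observations, and unrestricted groups reduce the factor $\sqrt K$ to a polylogarithmic one. If the adversary may instead spend a total budget $V\le T$ at any speed, the minimax regret is $\widetilde\Theta(\sqrt{KV}/m^{1/4}+K^{2/3}V^{1/3}+K)$, and it is attained without knowing $V$. Our algorithm, \texttt{FTRL-GR}, replays random groups whose advantage is expensive to erase. The matching lower bounds hold even if the player may weight the selected arms unequally.
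\end{abstract}

\section{Introduction}

The regret of a multi-armed bandit (MAB) policy typically grows as $\sqrt K$ with the number of arms~\cite{auer02,audibert}, which is costly in networks with many devices or servers. Ghatak~\cite{ghatak} pointed to two features of such networks that might remove this factor. The player can select a group of arms and observe their average, and the environment changes one arm at a time. His algorithm \texttt{TS-GE} uses $\log_2K$ coded groups to locate the changed arm. It is designed for rare, large changes that are independent of the player, and its stated regret bound is of order $T^{0.9}$.

In this paper we ask whether these two features remove the factor $\sqrt K$ with no statistical assumptions at all. We allow a change in every slot, of any size, chosen in response to the player. Neither feature is sufficient alone. Without a limit on the changes, the regret is of order $\sqrt{KT}$ up to logarithms even with group plays (Appendix~\ref{app:lower}). Without group plays, it is of order $\sqrt{KT}$ even if one arm changes per slot~\cite[Theorem~1]{bllw}. We show that the two features together do remove the factor, and we determine the regret for every group size.

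\subsection{Related Work}

{\bf Non-stationarity:} For $N$ stationary segments, \texttt{M-UCB}~\cite{cao} and \texttt{ADSWITCH}~\cite{adswitch} track the best arm with regret $\widetilde\cO(\sqrt{KNT})$. This is vacuous when changes occur in every slot. In that regime one competes with the best fixed arm and measures change by the path length $V=\sum_t\|\ell_t-\ell_{t-1}\|_1$ of the losses. Wei and Luo~\cite{weiluo} obtained regret $\widetilde\cO(K+\sqrt{KV})$. Bubeck {\it et al.}~\cite{bllw} showed that this is optimal for single plays against an adaptive adversary, which simply redraws the arm just played. For oblivious adversaries they obtained $\widetilde\cO(K^{1/3}V^{1/3}T^{1/6}+K^2)$. More recently, Zhang~\cite{zhang} proved second-order path-length bounds for single plays.

{\bf Multiple plays:} If the player sees $m$ individual losses in each slot, the minimax regret is $\widetilde\Theta(\sqrt{KT/m})$~\cite{seldin}. Our player sees a single number. Our problem is a linear bandit on a subset of the simplex, but the general path-length bounds for linear bandits in~\cite{bllw} depend more heavily on the dimension than the single-play bound does. Group testing has also been used for arm selection in stationary combinatorial bandits~\cite{mukherjee}.

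{\bf Techniques:} The idea of cancelling the variance of a loss estimator by favouring recent good plays is due to~\cite{bllw}. Our first lower-bound construction is a Gaussian version of their adversary. Stabilizing a regularizer with a logarithmic barrier follows~\cite{bcl}. Our groups are drawn by dependent rounding~\cite{srinivasan} followed by random halving. The halving is analysed with Khintchine's inequality, as is done for uniform subsets in~\cite{altschuler}. The lower bound of order $K$ is a standard adaptive sensing argument~\cite{arias}.

\subsection{Motivation and Contribution}

One change can erase everything that the player knows about one arm, but it barely affects the average of a large group. Our policy uses this fact and never tries to locate a change. The contributions, summarized in Table~\ref{tab:comp}, are as follows.
\begin{itemize}
\item For adversaries of unit speed, we prove that the minimax regret is $\widetilde\Theta(\sqrt{KT/m}+K^{2/3}T^{1/3})$. For $m=K$ the leading term of our bound is $\cO(\log^{3/2}\!K\,\sqrt{T\log T})$, whereas every single-play policy suffers $\Omega(\sqrt{KT})$.
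\item For adversaries with total budget $V$, we prove that it is $\widetilde\Theta(\sqrt{KV}/m^{1/4}+K^{2/3}V^{1/3}+K)$. Group plays thus break the $\sqrt{KV}$ barrier of~\cite{bllw}, but a factor $K^{1/4}$ survives when changes may come in bursts.
\item The upper bounds rest on a regularizer whose curvature at an arm depends on how many other arms it can be grouped with. The $K^{2/3}$ lower bound rests on an adversary that forces the player to explore slowly, and so gains the time to undo what the player learns.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|}
\hline
\textbf{Plays per slot} & \textbf{Unit speed} & \textbf{Total budget $V$, $K\le V\le T$}\\ \hline
One~\cite{audibert,weiluo,bllw} & $\sqrt{KT}$ & $\sqrt{KV}$\\
Up to $m$ (this paper) & $\sqrt{KT/m}+K^{2/3}T^{1/3}$ & $\sqrt{KV}/m^{1/4}+K^{2/3}V^{1/3}$\\
Up to $K$ (this paper) & $\sqrt{T}+K^{2/3}T^{1/3}$ & $K^{1/4}\sqrt{V}+K^{2/3}V^{1/3}$\\ \hline
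\end{tabular}
\caption{Minimax regret against adaptive adversaries, up to logarithmic factors}
\label{tab:comp}
\end{table}

Section~\ref{sec:setup} states the model, and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:analysis} contains the regret bounds, which are interpreted in Sections~\ref{sec:disc} and~\ref{sec:case}. The longer proofs are in the appendices.

\section{Problem Setup}\label{sec:setup}

There are $K$ arms and $T$ slots, with $2\le K\le T$, and a group size limit $1\le m\le K$. In slot $t$ the adversary fixes a loss vector $\ell_t\in[0,1]^K$. It knows the policy and all earlier plays, but not the random choices of the current slot. We write $J=1+\lfloor\log_2K\rfloor$, $\Lambda=\ln(KT)$ and $x_+=\max\{x,0\}$. The notation $\cO(\cdot)$ hides absolute constants, and a tilde also hides powers of $\Lambda$.

{\bf Multiple plays:} The player selects a group $S_t$ with $1\le|S_t|\le m$. As in~\cite{ghatak}, it incurs and observes only the average
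\[
\ell_t(S_t)=\frac1{|S_t|}\sum_{i\in S_t}\ell_{t,i}.
\]
In the lower bounds we allow \emph{weighted plays}. There the player selects any probability vector $x_t$ supported on at most $m$ arms, and incurs and observes $\ip{x_t}{\ell_t}$.

\subsection{Non-stationarity model}

\begin{definition}
An adversary has \emph{unit speed} if $\|\ell_t-\ell_{t-1}\|_1\le1$ for every $t\ge2$. It has \emph{budget} $V$ if $\sum_{t=2}^T\|\ell_t-\ell_{t-1}\|_1\le V$.
\end{definition}

The initial vector is arbitrary and unknown. An adversary that changes at most one arm per slot has unit speed. One that makes $N$ arm changes in total has budget $N$. The constraints apply to the realized losses, so any noise counts as movement.

\subsection{Policy Design}

The best arm of each slot cannot be tracked in this model. If one loss is a fresh fair coin in every slot and the others equal $1/2$, every policy loses $T/4$ against that benchmark. We therefore depart from the benchmark of~\cite{ghatak} and use that of~\cite{weiluo,bllw}:
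\[
\cR(T)=\max_i\ \E\sum_{t=1}^T\big(\ell_t(S_t)-\ell_{t,i}\big).
\]
The minimax regret is the infimum over policies of the supremum of $\cR(T)$ over the class of adversaries.

\section{\texttt{FTRL-GR}: Algorithm Description and Features}\label{sec:alg}

The algorithm combines follow-the-regularized-leader (FTRL) with group replay (GR). Single plays are used to estimate the losses. Group plays earn a gain that offsets the variance of those estimates.

There is a tuning parameter $\omega\ge1$ and an exponent $\gamma$. We take $\gamma=1$ for unit speed and $\gamma=1/2$ for a total budget. Let $\bar m$ be the largest power of two not exceeding $\min\{m,\omega^{1/(2\gamma)}\}$, and put
\[
Z=2^{15}J,\qquad \theta=2^{13}Z\omega,\qquad H=\theta/\bar m^{\gamma}\ \ge\ 2^{13}Z\bar m^\gamma .
\]

\subsection{Weights of the arms}

Let $\Omega$ be the set of probability vectors with all entries at least $1/(KT)$. Given the estimates $g_1,\dots,g_{t-1}$ defined below, the weights in slot $t$ are
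\[
p_t=\argmin_{p\in\Omega}\Big\{\Psi(p)+\sum_{s<t}\ip{g_s}{p}\Big\},
\]
where
\begin{equation}\label{eq:psi}
\Psi(p)=3H\sum_i\ln\frac1{p_i}-60\,\theta\sum_{j=0}^{\lfloor\log_2KT\rfloor}\phi\Big(\sum_i\frac{p_i}{p_i+2^{-j}}\Big),
\qquad \phi(x)=\int_0^x\frac{dy}{(1+y)^{\gamma}} .
\end{equation}
The argument of $\phi$ is a smooth count of the arms with weight above $2^{-j}$. This count is concave in $p$, and $\phi$ is concave and increasing. Hence $\Psi$ is convex, and the barrier makes it strictly convex.

\subsection{Arm grouping strategy}

We drop the index $t$ when no confusion arises. The \emph{levels} are $n=1,2,4,\dots,\bar m$, and there are at most $J$ of them. For level $n$, let $u_n$ be the largest $u$ with $\sum_i\min\{1,p_i/u\}\ge n$. Define
\[
\rho_n(i)=\frac{\min\{p_i,u_n\}}{nu_n},\qquad \pi_n=\frac{nu_n}{Z}.
\]
Then $\rho_n$ is a probability vector with entries at most $1/n$, and $\pi_n\le1/Z$. Also $\rho_1=p$ and $\pi_1=1/Z$.

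Let $r_i=\sum_a\min\{1,p_a/p_i\}$, and let $n(i)$ be the largest level not exceeding $r_i$. Since $r_i\ge n(i)$, we have $p_i\le u_{n(i)}$. Therefore
\begin{equation}\label{eq:levels}
Z\pi_n\rho_n(i)\le p_i\ \text{ for all }n,\qquad Z\pi_{n(i)}\rho_{n(i)}(i)=p_i,\qquad n(i)\,p_i\le1 .
\end{equation}

A \emph{probe} of level $n$ and size $k\le\max\{1,n/2\}$ is the following random group. If $k=1$, it is one arm drawn from $\rho_n$. Otherwise we draw a set $W$ of exactly $2k$ arms such that
\[
\PP(i\in W)=2k\rho_n(i),\qquad \PP(i,a\in W)\le\PP(i\in W)\,\PP(a\in W)\quad(i\ne a).
\]
Dependent rounding~\cite{srinivasan} produces such a set for any marginals in $[0,1]$ with an integer sum. The probe is a uniformly random half of $W$.

A \emph{wide} probe has size $\max\{1,n/2\}$, and a \emph{narrow} probe has size $\lceil n\pi_n\rceil$. The \emph{baseline} $b_n$ is the value observed at the latest wide probe of level $n$. To initialize, we play one arbitrary group of the wide size for each level and record it as both of the last two wide probes of that level.

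\subsection{Probing and replay}

In each slot, every level has a stored group $S_n^*$ and a replay probability $a_n\le\pi_n$. The player takes exactly one of the following actions:
\begin{itemize}
\item a wide probe of level $n$, with probability $\pi_n$;
\item a narrow probe of level $n$, with probability $\pi_n$;
\item a replay of $S_n^*$, with probability $a_n$;
\item a \emph{learning play} of arm $i$, with probability $s_i=p_i-\sum_n(2\pi_n+a_n)\rho_n(i)$.
\end{itemize}
These probabilities sum to one, and $s_i\ge p_i/2$ by~\eqref{eq:levels}. Using the baselines from the start of the slot, the player then sets
\begin{equation}\label{eq:est}
g_{t,i}=b_{n(i)}-b_1+\frac{\ell_{t,i}-b_{n(i)}}{s_i}\,\mathbf 1\{\text{learning play of }i\}.
\end{equation}

The two versions of the algorithm use different replay rules.

{\bf Rule 1 ($\gamma=1$):} Suppose that the previous slot was a narrow probe of level $n$, with size $k$ and observed value $y$. Then $S_n^*$ is that group, and
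\[
a_n=\frac{n}{4\omega}\,(k-1)\,(b_n-y)_+ .
\]
Otherwise $a_n=0$.

{\bf Rule 2 ($\gamma=1/2$):} Of the last two wide probes of level $n$, the group $S_n^*$ is the one with the smaller observed value. We call that value $y_n^*$ and set $a_n=(n/\omega)\pi_n$. At each replay, the player adds the observed quantity $|\ell_t(S_n^*)-y_n^*|$ to a counter $\Xi$, which is shared by all levels.

\subsection{Illustrative Example}

Suppose that $p$ is uniform and the losses have standard deviation $\sigma$ across the arms. A random group of size $k$ deviates from the overall mean by about $\sigma/\sqrt k$, while one change moves its average by at most $1/k$. If $\sigma^2\gg1/k$, a group found to be good is still good in the next slot, and replaying it is profitable. If instead $\sigma^2$ is of order $1/k$ or less, the variance of~\eqref{eq:est} is already about $k$ times smaller than usual. The levels and the regularizer extend this argument to arbitrary weights.

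\section{Analysis of \texttt{FTRL-GR}}\label{sec:analysis}

For the current loss vector $\ell$, define
\[
\mu_n=\ip{\rho_n}{\ell},\qquad \sigma_n^2=\sum_i\rho_n(i)(\ell_i-\mu_n)^2,\qquad A_n=\sum_i\rho_n(i)(\ell_i-b_n)^2=\sigma_n^2+(b_n-\mu_n)^2 .
\]

\subsection{Fluctuation of a Probe}

We first show that a probe fluctuates by about $\sigma_n/\sqrt k$.

\begin{lemma}\label{lem:probe}
Given the past and the current losses, the value $y$ of a probe of level $n$ and size $k$ satisfies $\E y=\mu_n$ and
\[
\text{(a) }\Var y\le\frac{2\sigma_n^2}{k},\qquad
\text{(b) }\E|y-b_n|\ge\frac{A_n}{4\sqrt k},\qquad
\text{(c) }\E(\mu_n-y)_+^2\ge\frac{\sigma_n^2-2/k}{128k}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:probe}.
\end{proof}

\subsection{Cost of Learning}

The next lemma splits the regret into a fixed cost and one term per level. It holds for either replay rule.

\begin{lemma}\label{lem:ftrl}
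In every slot, $|p_{t+1,i}-p_{t,i}|\le6p_{t,i}/H$ for all $i$. Moreover, the expected regret against any fixed arm, up to any stopping time $\tau\le T$, is at most $\Gamma+\sum_nC_n$, where
\begin{align*}
\Gamma&=\cO\Big(J\Lambda\big[K\sqrt\omega+\omega K/m^\gamma+\omega\phi(K)\big]\Big),\\
C_n&=\E\sum_{t\le\tau}\Big[\frac{n^\gamma\pi_nA_n}{4096\,\omega}+a_n\big(\ell_t(S_n^*)-\mu_n\big)\Big].
\end{align*}
The sum over $t$ excludes the initialization slots.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ftrl}.
\end{proof}

\subsection{Gain from Replay}

The first term of $C_n$ is the variance cost of level $n$. The following two lemmas show that the replays cancel it, up to a remainder that does not grow with $n$.

\begin{lemma}\label{lem:rule1}
Rule 1 always gives $a_n\le\pi_n$. Against an adversary of unit speed, with $\tau=T$, it gives $C_n\le\cO(1+T/\omega)$ for every level $n$.
\end{lemma}
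\begin{proof}
See Appendix~\ref{app:rule1}.
\end{proof}

\begin{lemma}\label{lem:rule2}
Under Rule 2, the value of $\Xi$ at any stopping time $\tau\le T$ satisfies $\sum_nC_n\le2J+\E\,\Xi$. Against an adversary with budget $V$, we also have $\E\,\Xi\le4JV/\omega$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rule2}.
\end{proof}

\subsection{On the Regret of \texttt{FTRL-GR}}

\begin{theorem}\label{thm:speed}
With Rule 1 and a value of $\omega$ that depends only on $K$, $m$ and $T$, the regret of \texttt{FTRL-GR} against every adaptive adversary of unit speed satisfies
\[
\cR(T)\le\cO\Big(J\Big[\sqrt{(K/m+J)\,T\Lambda}+(K\Lambda)^{2/3}T^{1/3}+K\Lambda\Big]\Big).
\]
\end{theorem}
\begin{proof}
Here $\phi(K)=\ln(1+K)\le J$. Lemmas~\ref{lem:ftrl} and~\ref{lem:rule1} bound the regret by
\[
\cO\big(J\big[K\Lambda\sqrt\omega+(K/m+J)\Lambda\omega+T/\omega\big]\big).
\]
Take $\omega=\max\big\{1,\min\{(T/(K\Lambda))^{2/3},\,(T/(\Lambda(K/m+J)))^{1/2}\}\big\}$.
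\end{proof}

For an unknown budget, we run Rule 2 in phases with $\omega=1,2,4,\dots$, restarting from the initialization each time. A phase ends as soon as its counter $\Xi$ reaches
\[
B_\omega=JK\Lambda\big(\sqrt\omega+\omega/\sqrt m\big).
\]

\begin{theorem}\label{thm:budget}
For every $V\ge0$ simultaneously, the regret of this policy against every adaptive adversary with budget $V$ satisfies
\[
\cR(T)\le\cO\Big(J\Big[\sqrt{KV\Lambda}\,/\,m^{1/4}+(K\Lambda)^{2/3}V^{1/3}+K\Lambda\Big]\Big).
\]
\end{theorem}
\begin{proof}
Here $\phi(K)\le2\sqrt K\le2K/\sqrt m$, so $\Gamma=\cO(B_\omega)$. Also $\Xi\le B_\omega+1$. By Lemmas~\ref{lem:ftrl} and~\ref{lem:rule2}, the expected regret of phase $\omega$, given that it starts, is $\cO(B_\omega)$. By Lemma~\ref{lem:rule2} and Markov's inequality, phase $2\omega$ starts with probability at most $4JV/(\omega B_\omega)$. Since $B_{2\omega}\le2B_\omega$, the total regret is at most a constant times
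\[
B_1+J\sum_\omega\min\Big\{K\Lambda\sqrt\omega,\frac V\omega\Big\}+J\sum_\omega\min\Big\{\frac{K\Lambda\omega}{\sqrt m},\frac V\omega\Big\}.
\]
In each sum, the terms decay geometrically on both sides of the point where the two arguments of the minimum agree. The common values are $(K\Lambda)^{2/3}V^{1/3}$ and $\sqrt{KV\Lambda}/m^{1/4}$, respectively.
\end{proof}

Every term of both bounds is necessary, up to logarithmic factors.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for every policy, even with weighted plays.
\begin{enumerate}
\item Some adversary of unit speed forces
$\cR(T)\ge c\big(\sqrt{KT/m}+K^{2/3}T^{1/3}\big)/\ln^2T$.
\item For each $0\le V\le T$, some adversary with budget $V$ forces
\[
\cR(T)\ge c\big(\sqrt{KV}/m^{1/4}+K^{2/3}V^{1/3}+K\big)/\ln^2T .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
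\end{proof}

\section{Discussion on Regret}\label{sec:disc}

{\bf Useful group size:} At unit speed, groups improve on single plays by a factor $\min\{\sqrt m,(T/K)^{1/6}\}$, up to logarithms. The benefit therefore saturates at $m\approx(T/K)^{1/3}$. For $T\ge Km^3$, the player matches the rate $\sqrt{KT/m}$ of~\cite{seldin} while receiving one number per slot instead of $m$. For $m=K$ and $T\ge K^4$, the regret is $\widetilde\cO(\sqrt T)$, as with full information.

{\bf Steady and bursty changes:} An adversary of unit speed has budget $T$, but a general adversary with budget $T$ is strictly stronger. For $m=K$ and long horizons, the two rates are $\sqrt T$ and $K^{1/4}\sqrt T$. A polylogarithmic dependence on $K$ thus requires a limit on how much changes at once, and a limit on the average is not enough.

{\bf Literal single-arm changes:} The adversaries in Theorem~\ref{thm:lower} may divide their unit of movement among several arms. The separation between single and multiple plays does not rely on this. Theorem~\ref{thm:speed} covers adversaries that change one arm per slot, and the $\Omega(\sqrt{KT})$ adversary of~\cite{bllw} is of that kind.

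{\bf Fixed codes:} The binary-coded groups of~\cite{ghatak} cannot replace our random probes. A player restricted to single arms, those $\log_2K$ groups and the full set still suffers regret $\widetilde\Omega(\sqrt{KT})$ at unit speed. We verify this at the end of Appendix~\ref{app:lower}.

\section{Case Study in Wireless Networks}\label{sec:case}

Consider an idealized version of the edge-computing example in~\cite{ghatak}. In each slot, a user divides a task equally among at most $m$ of $K$ servers and is charged their average unit cost. A controller then revises the state of at most one server. The controller may respond to where the user has sent its tasks, so the environment is adaptive.

If tasks cannot be divided, some controller forces an excess cost of order $\sqrt{KT}$ over the best server. If they can, Theorem~\ref{thm:speed} limits the excess to $\widetilde\cO(\sqrt{KT/m}+K^{2/3}T^{1/3})$ for every controller.

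For $m=K$, the mandatory probing requirement of~\cite{ghatak} can be met at the same rate. The user plays all arms once every $\lceil\sqrt T\rceil$ slots, at a total cost of at most $\sqrt T$. On the remaining slots the losses have speed at most two, so Theorem~\ref{thm:speed} applies after halving the observations.

\section{Conclusion}

We determined, up to logarithmic factors, the minimax regret of bandits with averaged multiple plays against adaptive adversaries with limited speed or limited budget. Group plays replace the factor $\sqrt K$ in the leading term by a polylogarithmic factor in the first case and by $K^{1/4}$ in the second. We have not optimized constants or logarithms, and our guarantees are in expectation. High-probability bounds and other constraints on the feasible groups remain open.

\begin{thebibliography}{99}
\bibitem{auer02} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol.~32, pp.~48--77, 2002.
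\bibitem{audibert} J.-Y. Audibert and S. Bubeck, ``Minimax policies for adversarial and stochastic bandits,'' in \emph{COLT}, 2009.
\bibitem{ghatak} G. Ghatak, ``Fast change identification in multi-play bandits and its applications in wireless networks,'' arXiv:2205.10366, 2022.
\bibitem{bllw} S. Bubeck, Y. Li, H. Luo, and C.-Y. Wei, ``Improved path-length regret bounds for bandits,'' in \emph{COLT}, 2019.
\bibitem{cao} Y. Cao, Z. Wen, B. Kveton, and Y. Xie, ``Nearly optimal adaptive procedure with change detection for piecewise-stationary bandit,'' in \emph{AISTATS}, 2019.
\bibitem{adswitch} P. Auer, P. Gajane, and R. Ortner, ``Adaptively tracking the best bandit arm with an unknown number of distribution changes,'' in \emph{COLT}, 2019.
\bibitem{weiluo} C.-Y. Wei and H. Luo, ``More adaptive algorithms for adversarial bandits,'' in \emph{COLT}, 2018.
\bibitem{zhang} M. Zhang, ``Toward optimal second-order path-length guarantee for adversarial multi-armed bandits,'' arXiv:2608.15996, 2026.
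\bibitem{seldin} Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori, ``Prediction with limited advice and multiarmed bandits with paid observations,'' in \emph{ICML}, 2014.
\bibitem{mukherjee} A. Mukherjee, S. Ubaru, K. Murugesan, K. Shanmugam, and A. Tajer, ``Combinatorial multi-armed bandits: Arm selection via group testing,'' arXiv:2410.10679, 2024.
\bibitem{bcl} S. Bubeck, M. B. Cohen, and Y. Li, ``Sparsity, variance and curvature in multi-armed bandits,'' in \emph{ALT}, 2018.
\bibitem{srinivasan} A. Srinivasan, ``Distributions on level-sets with applications to approximation algorithms,'' in \emph{FOCS}, 2001.
\bibitem{altschuler} D. J. Altschuler and K. Tikhomirov, ``The threshold for online balancing of i.i.d.\ binary vectors,'' arXiv:2609.14975, 2026.
\bibitem{arias} E. Arias-Castro, E. J. Cand\`es, and M. A. Davenport, ``On the fundamental limits of adaptive sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, pp.~472--481, 2013.
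\bibitem{szarek} S. J. Szarek, ``On the best constants in the Khinchin inequality,'' \emph{Studia Math.}, vol.~58, pp.~197--208, 1976.
\bibitem{book} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:probe}}\label{app:probe}

We omit the subscript $n$. Arm $i$ lies in the probe with probability $k\rho(i)$, so $\E y=\mu$. For $k=1$, claims (a) and (b) are immediate and the right side of (c) is negative. Let $k\ge2$.

The covariance matrix of the indicators of $W$ has zero row sums and nonpositive off-diagonal entries. It is therefore at most twice its diagonal in the semidefinite order. Hence, for every vector $f$,
\begin{equation}\label{eq:varW}
\Var\Big(\frac1{2k}\sum_{i\in W}f_i\Big)\le\frac1k\sum_i\rho(i)f_i^2 .
\end{equation}

Condition on $W$, and let $\sigma_W^2$ be the variance of the losses under the uniform distribution on $W$. We generate the random half by pairing the elements of $W$ uniformly at random and choosing one arm from each pair. Then
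\[
y=\ell(W)+\zeta,\qquad \zeta=\frac1{2k}\sum_{j=1}^k\epsilon_jd_j,
\]
where $d_j$ is the difference of the losses in pair $j$ and the $\epsilon_j$ are independent uniform signs. The sum $Q=\sum_jd_j^2$ always satisfies $Q\le4k\sigma_W^2$, and $\E[Q\mid W]\ge2k\sigma_W^2$.

In particular $\E\zeta^2\le\E\sigma_W^2/k\le\sigma^2/k$. Together with~\eqref{eq:varW} for $f=\ell-\mu$, this proves (a).

The two bounds on $Q$ also give $\E[\sqrt Q\mid W]\ge\sqrt k\,\sigma_W$. Khintchine's inequality~\cite{szarek} states that $\E|\sum_j\epsilon_jd_j|\ge\sqrt{Q/2}$ for fixed $d_j$. Thus $\E[|\zeta|\mid W]\ge\sigma_W/\sqrt{8k}$. Since $\zeta$ is symmetric, for every $b$ we have
\[
\E\big[|y-b|\mid W\big]\ge\max\big\{|\ell(W)-b|,\ \sigma_W/\sqrt{8k}\big\}.
\]
Define $s(b)\ge0$ by $s(b)^2=\frac1{2k}\sum_{i\in W}(\ell_i-b)^2$. Then $s(b)\le|\ell(W)-b|+\sigma_W$, and $1+\sqrt{8k}\le4\sqrt k$. It follows that
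\begin{equation}\label{eq:anti}
\E|y-b|\ge\frac{\E s(b)}{4\sqrt k}.
\end{equation}
For $b\in[0,1]$ we have $s(b)\le1$, so $\E s(b)\ge\E s(b)^2$. At $b=b_n$ the right side equals $A$, which proves (b).

For (c) we may assume $\sigma>0$. The variable $s(\mu)^2$ has mean $\sigma^2$, and by~\eqref{eq:varW} its variance is at most $\sigma^2/k$. Since $|s(\mu)-\sigma|\le|s(\mu)^2-\sigma^2|/\sigma$, we get $\E s(\mu)\ge\sigma-k^{-1/2}$. Also $\E(\mu-y)_+=\frac12\E|y-\mu|$. Jensen's inequality and~\eqref{eq:anti} now give
\[
\E(\mu-y)_+^2\ge\frac{(\sigma-k^{-1/2})_+^2}{64k}\ge\frac{\sigma^2/2-1/k}{64k}.\tag*{$\square$}
\]

\section{Proof of Lemma~\ref{lem:ftrl}}\label{app:ftrl}

{\bf Curvature:} Fix $p=p_t$ and put $h_i=\theta/n(i)^\gamma\ge H$. We claim that
\begin{equation}\label{eq:hess}
\nabla^2\Psi(q)\succeq\diag(h_i/p_i^2)\quad\text{whenever } |q_a-p_a|\le p_a/2\text{ for all }a .
\end{equation}
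Let $F_u(q)=\sum_aq_a/(q_a+u)$. Since $\phi''\le0$,
\[
\nabla^2\big[-\phi(F_u)\big](q)\succeq\phi'(F_u(q))\,\diag\Big(\frac{2u}{(q_a+u)^3}\Big).
\]
Thus the Hessian of each term of~\eqref{eq:psi} dominates a nonnegative diagonal matrix. It suffices to find, for each $i$, one term whose $i$-th entry is at least $h_i/p_i^2$.

If $n(i)=\bar m$, the barrier contributes $3H/q_i^2\ge H/p_i^2=h_i/p_i^2$. Otherwise $r_i<2n(i)$, and we choose the scale $u=2^{-j}$ with $p_i\le u<2p_i$. Then $F_u(q)\le\frac32r_i$, so $\phi'(F_u(q))\ge1/(5n(i)^\gamma)$. Also $2u/(q_i+u)^3\ge1/(11p_i^2)$. This term contributes at least $\frac{60}{55}h_i/p_i^2$, which proves~\eqref{eq:hess}.

{\bf One step:} Define $\|v\|^2=\sum_ih_iv_i^2/p_i^2$, with dual norm $\|g\|_*^2=\sum_ip_i^2g_i^2/h_i$. The ball of radius $\sqrt H/2$ around $p$ lies in the region of~\eqref{eq:hess}. By convexity along rays, the Bregman divergence of $\Psi$ satisfies
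\[
D_\Psi(p+v,p)\ge\tfrac12\|v\|\min\{\|v\|,\sqrt H/2\}.
\]
By~\eqref{eq:est} and $s_i\ge p_i/2$, the vector $(p_ig_{t,i})_i$ has Euclidean norm at most $3$. Hence $\|g_t\|_*\le3/\sqrt H<\sqrt H/4$.

Let $v=p_{t+1}-p_t$ and $\Delta_t=-\ip{v}{g_t}-D_\Psi(p_{t+1},p_t)$. The optimality of $p_t$ and $p_{t+1}$ gives $\Delta_t\ge0$. This rules out $\|v\|>\sqrt H/2$, and so
\[
0\le\Delta_t\le\|v\|\|g_t\|_*-\tfrac12\|v\|^2\le\tfrac12\|g_t\|_*^2 .
\]
In particular $\|v\|\le2\|g_t\|_*\le6/\sqrt H$, which gives $|v_i|\le6p_i/H$.

{\bf Summation:} The FTRL inequality~\cite[Theorem~28.5]{book} states that, for every $q\in\Omega$,
\[
\sum_{t\le\tau}\ip{p_t-q}{g_t}\le\Psi(q)-\min_\Omega\Psi+\sum_{t\le\tau}\Delta_t .
\]
The range of $\Psi$ on $\Omega$ is $\cO(HK\Lambda+\theta\Lambda\phi(K))$. Since $\bar m^{-\gamma}\le2(m^{-\gamma}+\omega^{-1/2})$, this range is within the stated bound on $\Gamma$.

Let $\E_t$ denote expectation given the past and $\ell_t$. Then $\E_tg_{t,i}=\ell_{t,i}-b_1$ and
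\[
\E_tg_{t,i}^2\le(\ell_{t,i}-b_1)^2+2(\ell_{t,i}-b_{n(i)})^2/p_i .
\]
Using~\eqref{eq:levels}, we obtain
\[
\E_t\Delta_t\le\frac{A_1}{2\theta}+\frac Z\theta\sum_nn^\gamma\pi_nA_n\le\sum_n\frac{n^\gamma\pi_nA_n}{4096\,\omega}.
\]
Each probe of level $n$ has mean $\mu_n$, so the definition of $s_i$ gives
\[
\E_t\,\ell_t(S_t)=\ip{p_t}{\ell_t}+\sum_na_n\big(\ell_t(S_n^*)-\mu_n\big).
\]
Take $q=(1-1/T)e_i+\mathbf 1/(KT)$, where $e_i$ is the unit vector of the comparator arm. The total loss of $q$ exceeds that of arm $i$ by at most one. The initialization costs at most $J$. The event $\{t\le\tau\}$ is determined before slot $t$, so taking expectations completes the proof.\hfill$\square$

\section{Proof of Lemma~\ref{lem:rule1}}\label{app:rule1}

Fix a level $n$. In this appendix, subscripts denote time. Put $\lambda=n/(4\omega)$, so that $\lambda n\le1/4$. Let $e_t=b_t-\mu_t$ be the error of the baseline.

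{\bf Drift of the level:} By Lemma~\ref{lem:ftrl}, each weight changes in one slot by a factor in $[1-\delta,1+\delta]$, where $\delta=6/H\le1/(4n)$. The threshold $u_n$ is nondecreasing in each weight and homogeneous of degree one. Hence it changes by a factor in the same interval, and so does $\pi_t$. It follows that $\|\rho_{t+1}-\rho_t\|_1\le3\delta$. Since the adversary has unit speed and $\|\rho_t\|_\infty\le1/n$,
\begin{equation}\label{eq:drift}
|\mu_{t+1}-\mu_t|\le2/n,\qquad n\,|\pi_{t+1}-\pi_t|\le\pi_t/4 .
\end{equation}
A narrow probe in slot $t$ has $k-1\le n\pi_t$. Therefore $a_{t+1}\le\lambda n\pi_t\le\pi_t/4\le\pi_{t+1}$. By induction on $t$, the algorithm is well defined.

{\bf One replay:} Suppose that slot $t$ is a narrow probe $S$ with size $k=\lceil n\pi_t\rceil$ and value $y$. Put $x=(b_t-y)_+$. Whatever the adversary does next,
\[
\ell_{t+1}(S)-\mu_{t+1}\le y-\mu_t+\frac1k+\frac2n\le y-\mu_t+\frac3k .
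\]
Since $(\mu_t-y)_+\le x+|e_t|$, we have $x^2\ge\frac12(\mu_t-y)_+^2-e_t^2$. Consequently,
\begin{align*}
x\big(\ell_{t+1}(S)-\mu_{t+1}\big)&\le-x^2+x\Big(e_t+\frac3k\Big)\le-\frac{x^2}2+e_t^2+\frac9{k^2}\\
&\le-\frac14(\mu_t-y)_+^2+\frac32e_t^2+\frac9{k^2}.
\end{align*}
We multiply by $\lambda(k-1)$ and by the probability $\pi_t$ of a narrow probe, and apply Lemma~\ref{lem:probe}(c). Using $(1-1/k)(\sigma_t^2-2/k)\ge\sigma_t^2-3/k$ and $\pi_t/k\le1/n$, we get
\[
\E_t\big[a_{t+1}(\ell_{t+1}(S^*)-\mu_{t+1})\big]\le\lambda\Big[-\frac{\pi_t\sigma_t^2}{512}+\frac32n\pi_t^2e_t^2+\frac{10}n\Big].
\]
The variance cost of slot $t$ in $C_n$ equals $\lambda\pi_t(\sigma_t^2+e_t^2)/1024$. Define $w_t=16+n\pi_t$ and $\Phi_t=w_te_t^2$. Adding the two contributions gives
\begin{equation}\label{eq:Cn}
C_n\le\lambda+\lambda\,\E\sum_t\Big[-\frac{\pi_t\sigma_t^2}{1024}+2\pi_t\Phi_t+\frac{10}n\Big].
\end{equation}
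The extra $\lambda$ covers the last slot, which is not followed by a replay.

{\bf Error of the baseline:} Let $e'=b_{t+1}-\mu_t$, so that $|e'|\le1$. The baseline is replaced by a wide probe with probability $\pi_t$. Hence Lemma~\ref{lem:probe}(a) gives
\[
\E_t\,e'^2\le(1-\pi_t)e_t^2+4\pi_t\sigma_t^2/n .
\]
By~\eqref{eq:drift}, $|e_{t+1}|\le|e'|+2/n$. Therefore
\[
w_te_{t+1}^2\le w_te'^2+4\pi_t|e'|+\frac{132}n\le\Big(1+\frac{\pi_t}4\Big)w_te'^2+\frac{148}n,
\]
where we used $4\pi_t|e'|\le n\pi_t^2e'^2/4+16/n$. Again by~\eqref{eq:drift}, $w_{t+1}\le(1+\pi_t/16)w_t$. Thus $\Phi_{t+1}\le(1+\pi_t/2)w_te'^2+160/n$, and
\[
\E_t\Phi_{t+1}\le\Big(1-\frac{\pi_t}2\Big)\Phi_t+6\pi_t^2\sigma_t^2+\frac{256}n .
\]
For $t=T$ we set $\ell_{T+1}=\ell_T$. Since $0\le\Phi_t\le17n$, summation gives
\[
\E\sum_t\pi_t\Phi_t\le34n+12\,\E\sum_t\pi_t^2\sigma_t^2+\frac{512\,T}n .
\]
We substitute this into~\eqref{eq:Cn}. Because $\pi_t\le2^{-15}$, we have $24\pi_t^2\le\pi_t/1024$, so the terms containing $\sigma_t^2$ have a nonpositive sum. What remains is $\lambda\,\cO(n+T/n)=\cO(1+T/\omega)$.\hfill$\square$

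\section{Proof of Lemma~\ref{lem:rule2}}\label{app:rule2}

Fix a level $n$ and put $\alpha=n/\omega\le1$. Write
\[
\ell_t(S_n^*)-\mu_n=\big(\ell_t(S_n^*)-y_n^*\big)+\big(y_n^*-\mu_n\big).
\]
After weighting by $a_n$ and summing over slots and levels, the first part has expectation at most $\E\,\Xi$.

For the second part, consider the potential $U=y_n^*+b_n/2\in[0,3/2]$. It changes only at wide probes of level $n$. A wide probe with value $y$ replaces it by $U'=\min\{y,b_n\}+y/2$, and
\[
y_n^*-y=U-U'-\tfrac12|y-b_n| .
\]
Wide probes occur with probability $\pi_n$, have mean $\mu_n$, and have size at most $n$. Telescoping and Lemma~\ref{lem:probe}(b) give
\[
\E\sum_ta_n(y_n^*-\mu_n)=\alpha\,\E\!\!\sum_{\text{wide probes}}\!\!(y_n^*-y)\le\frac32-\E\sum_t\frac{\sqrt n\,\pi_nA_n}{8\omega}.
\]
The negative term cancels the variance cost in $C_n$, which proves the first claim.

Let $Y_t$ be the path length of the losses from the second most recent wide probe of level $n$ before slot $t$, up to and including slot $t$. Since $|S_n^*|\ge n/2$, we have $|\ell_t(S_n^*)-y_n^*|\le2Y_t/n$. The quantity $Y_t$ is determined before the player draws its action in slot $t$. Hence
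\[
\E\sum_ta_n|\ell_t(S_n^*)-y_n^*|\le\frac2\omega\,\E\sum_t\pi_nY_t=\frac2\omega\,\E\!\!\sum_{\text{wide probes }t}\!\!Y_t\le\frac{4V}\omega,
\]
because each increment of the losses is counted at most twice. Summing over the levels proves the second claim.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The notation of the algorithm is not used in this appendix. Let $L=\sqrt{\ln T}$. The \emph{history} consists of the past plays and observations. A policy specifies the law of $x_t$ given the history.

\subsection{Two preliminary facts}

{\bf Bounded losses:} We first construct real-valued losses that satisfy
\begin{equation}\label{eq:tame}
\|\ell_t\|_\infty=\cO(G),\qquad\|\ell_t-\ell_{t-1}\|_1=\cO(vG)
\end{equation}
for some $v\ge0$. Here $G-L$ is the largest absolute value among $\cO(T^2)$ random variables, each conditionally centred Gaussian with variance at most one.

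The actual adversary uses $\frac12+\ell_t/(CL)$ for a large constant $C$. If the next vector would leave $[0,1]^K$ or move by more than $v$, it freezes the losses forever. For the analysis, we extend the policy arbitrarily to observations outside $[0,1]$.

By a union bound, freezing has probability $T^{-\Omega(C^2)}$. By the Cauchy--Schwarz inequality, it changes the expected regret by $T^{-\Omega(C^2)}$ as well. Thus a regret $R=\Omega(1/T)$ in the real-valued game gives regret $\Omega(R/L)$ against a valid adversary of speed $v$.

{\bf Change of measure:} Each construction has a null law $\PP_0$ and $K'$ alternatives $\PP_i$. Given the history and the play, the standardized observation will be $\mathcal N(0,1)$ under $\PP_0$ and $\mathcal N(-\varepsilon u_{t,i},1)$ under $\PP_i$, for some vector $u_t$. The chain rule for relative entropy, Pinsker's inequality and Jensen's inequality then bound the total variation distance between the laws of the history:
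\begin{equation}\label{eq:tv}
\frac1{K'}\sum_i\mathrm{TV}(\PP_0,\PP_i)\le\frac\varepsilon2\Big(\frac1{K'}\,\E_0\sum_t\|u_t\|_2^2\Big)^{1/2}.
\end{equation}

\subsection{Construction 1: redrawing the played direction}

Consider $\tau\ge K$ slots, and let $\varepsilon=\frac12\sqrt{K/\tau}$. Under $\PP_i$, put $\ell_t=X_t-\varepsilon e_i$. Under $\PP_0$, put $\ell_t=X_t$. Here $X_1\sim\mathcal N(0,I)$ and
\[
X_{t+1}=X_t+\big(\nu_t-\ip{u_t}{X_t}\big)u_t,\qquad u_t=x_t/\|x_t\|_2,
\]
with fresh standard Gaussians $\nu_t$. By induction, $X_t$ is $\mathcal N(0,I)$ given the history. The expected regret against arm $i$ in slot $t$ is therefore $\varepsilon(1-\E_ix_{t,i})$.

The right side of~\eqref{eq:tv} equals $1/4$. So the average of $\E_ix_{t,i}$ over $i$ is at most $1/K+1/4\le3/4$. Some $i$ thus gives regret at least $\varepsilon\tau/4=\sqrt{K\tau}/8$. Since $\|u_t\|_1\le\sqrt m$, condition~\eqref{eq:tame} holds with $v=\sqrt m$.

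With $\tau=T$, this is the bound $\widetilde\Omega(\sqrt{KT})$ for unrestricted changes. Dividing the losses by $\sqrt m$ gives $\Omega(\sqrt{KT/m}/L)$ at unit speed.

For a budget $V$ with $2K\sqrt m\le V\le T$, take $\tau=\lfloor V/(2\sqrt m)\rfloor$ and set all actual losses to $1/2$ afterwards. The path length is at most $V/2+K/2\le V$. The regret is $\Omega(\sqrt{KV}/(m^{1/4}L))$.

\subsection{Construction 2: a fixed hidden arm}

Draw $X\sim\mathcal N(0,I)$ once. In every slot, put $\ell_t=X-\varepsilon e_i$ under $\PP_i$ and $\ell_t=X$ under $\PP_0$, with $\varepsilon=20L$. Condition~\eqref{eq:tame} holds with $v=0$. The vectors $u_t$ are the Gram--Schmidt orthonormalization of the plays, with $u_t=0$ for a linearly dependent play.

The regret against arm $i$ in slot $t$ is at least
\[
(1-x_{t,i})(\varepsilon-2\|X\|_\infty)\ge10L(1-x_{t,i})-2(\|X\|_\infty-5L)_+ .
\]
The last term has expectation $\cO(T^{-10})$ and is negligible. Each of the first $\lceil K/(4\varepsilon^2)\rceil$ plays depends on at most $K/(4\varepsilon^2)$ observations. For these plays, \eqref{eq:tv} again bounds the average of $\E_ix_{t,i}$ by $3/4$. Some $i$ therefore gives regret $\Omega(K/L)$. After rescaling, we obtain $\Omega(K/L^2)$ against an adversary that never moves.

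\subsection{Construction 3: slowing the player down}

Let $\tau\le T$ be a multiple of $2K$ with $\tau\ge C_0KL^2$, where $C_0$ is a large constant. Put $\eta=(K/\tau)^{1/3}$ and $\varepsilon=25\eta\le1$. We show that the regret is $\Omega(\eta^2\tau)=\Omega(K^{2/3}\tau^{1/3})$, with $v=1$ in~\eqref{eq:tame}.

{\bf The losses:} Call one arm \emph{safe}, with index $0$, and call the other $K'=K-1$ arms \emph{risky}. Write a play as $(x_{t,0},x_t')$. Let $q_t$ be the conditional mean of $1-x_{t,0}$ given the history. The adversary can compute $q_t$ from the policy.

Divide the first $\tau$ slots into epochs of length $2K$. In the $j$-th slot of an epoch, let $s_t=\min\{j,2K-j\}/K$. These factors average to $1/2$. Each epoch has a fresh vector $X$ on the risky arms, with law $\mathcal N(0,I)$ under $\PP_0$ and $\mathcal N(-\varepsilon e_i,I)$ under $\PP_i$. Let $M_t$ and $\Sigma_t$ be the conditional mean and covariance of $X$ given the history, always computed under $\PP_0$.

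The risky arms have the loss vector
\[
s_t\,(X-M_t+z_t).
\]
Here $z_t=0$ at the start of each epoch. Within an epoch,
\[
z_{t+1}=y_t-\Pi(y_t),\qquad y_t=z_t+M_{t+1}-M_t,
\]
where $\Pi$ is the Euclidean projection onto the unit $\ell_1$ ball. Thus $z_t$ is the part of the losses that the player can predict, and the adversary removes up to one unit of it per slot.

The safe arm has loss $\nu_t-d_t$, where $\nu_t$ is a fresh standard Gaussian and
\[
d_t=\begin{cases}2\eta,& q_t\le\eta,\\ 1+2\|z_t\|_\infty,& q_t>\eta .\end{cases}
\]
Let $Q$ be the running sum of $d_t\mathbf 1\{q_t>\eta\}+2\|z_t\|_\infty$. The construction stops after slot $\tau$, or at the end of the first epoch in which $Q$ exceeds $\eta\tau$. All later losses are zero. The sums below run over the slots up to the stop.

{\bf Size and speed:} Projection onto the $\ell_1$ ball is soft thresholding, so the map $y\mapsto y-\Pi(y)$ shrinks each coordinate toward zero without changing its sign. Suppose that $z_{t,a}>0$, and let $t'<t$ be the last slot of the epoch with $z_{t',a}\le0$. Then $z_{t,a}\le M_{t,a}-M_{t',a}$. The negative case is symmetric, so $\|z_t\|_\infty\le2\max_{t'}\|M_{t'}\|_\infty$.

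Given the history, $X-M_t$ is $\mathcal N(0,\Sigma_t)$ under $\PP_0$. Under $\PP_i$ it is $\mathcal N(-\varepsilon\Sigma_te_i,\Sigma_t)$, because the prior is tilted by $e^{-\varepsilon X_i}$. Since $\Sigma_t\preceq I$, all coordinates of $X$, $X-M_t$, $M_t$ and $z_t$ are $\cO(G)$.

Within an epoch, $X-M_t+z_t$ changes by $-\Pi(y_t)$, which has $\ell_1$ norm at most one. The factor $s_t$ changes by $1/K$ per slot and vanishes at the end of each epoch. The safe loss is $\cO(G)$. This proves~\eqref{eq:tame} with $v=1$.

{\bf Information:} Put $\beta_t=s_t^2\ip{x_t'}{\Sigma_tx_t'}$ and
\[
u_t=\frac{s_t\Sigma_tx_t'}{\sqrt{\beta_t+x_{t,0}^2}} .
\]
If the denominator vanishes, the observation is the same known constant under all the laws, and we set $u_t=0$. Gaussian conditioning gives
\[
M_{t+1}=M_t+\xi_tu_t,\qquad\Sigma_{t+1}=\Sigma_t-u_tu_t^\top .
\]
The standardized observation $\xi_t$ is $\mathcal N(0,1)$ under $\PP_0$ and $\mathcal N(-\varepsilon u_{t,i},1)$ under $\PP_i$. Since $\Sigma_t^2\preceq\Sigma_t$ and $\beta_t\le(1-x_{t,0})^2$,
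\[
\|u_t\|_2^2\le\frac{\beta_t}{\beta_t+x_{t,0}^2}\le2(1-x_{t,0}).
\]

The optimality condition for the projection is $\ip{z_{t+1}}{\Pi(y_t)}=\|z_{t+1}\|_\infty$. Therefore
\[
\|z_{t+1}\|_2^2+2\|z_{t+1}\|_\infty\le\|y_t\|_2^2=\|z_t+\xi_tu_t\|_2^2 .
\]
Let $N=\E_0\sum_tq_t$. Taking expectations under $\PP_0$ and telescoping within each epoch, we obtain
\begin{equation}\label{eq:queue}
2\,\E_0\sum_t\|z_t\|_\infty\le\E_0\sum_t\|u_t\|_2^2\le2N .
\end{equation}

{\bf Regret under the null:} The conditional regret against the safe arm in slot $t$ is at least $q_t(d_t-\|z_t\|_\infty)$. If $q_t\le\eta$, this is at least $2\eta q_t-\eta\|z_t\|_\infty$. If $q_t>\eta$, it equals $q_t(1+d_t)/2$, which is at least $2\eta q_t+\eta d_t/2$.

Let $D=\E_0\sum_td_t\mathbf 1\{q_t>\eta\}$. By~\eqref{eq:queue}, the regret under $\PP_0$ is at least $\eta(N+D/2)$. Set $c_0=10^{-4}$. If this regret is at least $c_0\eta^2\tau$, we are done. Otherwise,
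\begin{equation}\label{eq:small}
N\le c_0\eta\tau,\qquad\E_0Q\le D+2N\le2c_0\eta\tau .
\end{equation}

{\bf Regret under the alternatives:} Under $\PP_i$, the conditional mean of the risky losses is $s_t(z_t-\varepsilon\Sigma_te_i)$. The entries of $\Sigma_t$ are at most one in absolute value. Hence the conditional regret against arm $i$ is at least
\[
\varepsilon s_t(\Sigma_{t,ii}-q_t)-d_t-2\|z_t\|_\infty .
\]
Let $Y_i=\sum_ts_t(\Sigma_{t,ii}-q_t)$, which is a function of the history with values in $[-\tau/2,\tau/2]$. The sum $Q$ overshoots $\eta\tau$ by at most the contribution of one epoch, so $\E_iQ\le\eta\tau+\cO(KL)$. The regret under $\PP_i$ is therefore at least
\begin{equation}\label{eq:alt}
\varepsilon\,\E_iY_i-3\eta\tau-\cO(KL).
\end{equation}

By~\eqref{eq:small} and Markov's inequality, an early stop has probability at most $2c_0$ under $\PP_0$. The update of $\Sigma_t$ gives $\sum_t(1-\Sigma_{t,ii})\le2K\sum_tu_{t,i}^2$. With~\eqref{eq:queue} and $K'\ge K/2$, it follows that
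\[
\frac1{K'}\sum_i\E_0Y_i\ge(1-2c_0)\frac\tau2-9N .
\]
By~\eqref{eq:tv}, \eqref{eq:queue} and~\eqref{eq:small}, the average total variation distance is at most
\[
\frac{25\eta}2\sqrt{\frac{4c_0\eta\tau}K}=25\sqrt{c_0}=\frac14 .
\]
Hence $\E_iY_i\ge\tau/5$ for some $i$. For this $i$, \eqref{eq:alt} is at least $2\eta\tau-\cO(KL)$. Since $\eta\tau=K(\tau/K)^{2/3}$ and $\tau\ge C_0KL^2$, this is at least $\eta\tau\ge\eta^2\tau$ when $C_0$ is large.

After rescaling, we have an adversary of unit speed and budget $\tau$ that forces regret $\Omega(K^{2/3}\tau^{1/3}/L)$.

\subsection{Combining the constructions}

Let $V\le T$, with $V=T$ for part 1 of the theorem. Construction 2 supplies the term $K$.

Let $\tau$ be the largest multiple of $2K$ not exceeding $V$. If $\tau\ge C_0KL^2$, Construction 3 supplies the term $K^{2/3}V^{1/3}$. Otherwise this term is $\cO(KL^{2/3})$, and Construction 2 covers it.

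Construction 1 supplies the square-root term in part 1. It does so in part 2 as well, unless $V<2K\sqrt m$, in which case that term is $\cO(K)$. In every case we lose a factor of at most $\cO(L^4)=\cO(\ln^2T)$. Choosing the adversary for the largest term proves the theorem.\hfill$\square$

\subsection{The coded groups of \texttt{TS-GE}}

Let $K\ge8$ be a power of two. The $j$-th group of~\cite{ghatak} contains the arms whose $j$-th binary digit is one. Partition the arms into quadruples that differ only in their two lowest digits. Give an arm the sign $+1$ if those two digits agree, and $-1$ otherwise.

Run Construction 1 with single plays on $K/4$ coordinates, one per quadruple. Let the loss of an arm be its sign times the coordinate of its quadruple. The signs cancel within every quadruple in each coded group and in the full set. These plays therefore have loss zero and reveal nothing, and the adversary does not move after them. A single play reveals one coordinate, which is then redrawn.

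Condition~\eqref{eq:tame} holds with $v=1$. Against a positive arm of the hidden quadruple, every play has nonnegative expected regret. This regret equals $\varepsilon$ unless the play is a single arm of that quadruple. The argument of Construction 1 now gives regret $\Omega(\sqrt{KT}/L)$ at unit speed, as stated in Section~\ref{sec:disc}.

\end{document}
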